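\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Def}{Definition}[section]
\newcommand{\re}{\mathbb{R}}
\def \seq {\subseteq}
\def \qed {\hfill \vrule height6pt width 6pt depth 0pt}
\begin{document}

\title{On inaccessibility of the core in nearly Euclidean spatial majority voting situations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spatial majority voting by an even number (at least four) of voters on at least two issues. Pay-offs have negative definite Hessians, and the core is a single interior point which is nobody's ideal point and at which no three pay-off gradients are parallel. For Euclidean preferences with no three ideal points collinear, Bhattacharya and Ciardiello showed that the core is reached from every other policy by finitely many majority dominations. We ask how far the Euclidean assumption can be relaxed. With four voters and two issues there is an exact threshold: accessibility holds for all pay-offs whose Hessians have a given concave modulus of continuity $\omega$ if and only if $\int_0^1 dr/\omega(r)=\infty$. Thus it holds for $C^3$ pay-offs, and it can fail for $C^{2,\alpha}$ pay-offs whenever $\alpha<1$. With more voters or more issues it can fail for $C^\infty$ pay-offs. In our examples the voters form two tight blocs and their pay-offs are arbitrarily close to Euclidean ones. Yet the core is inaccessible from all but an arbitrarily small share of the policies that it does not dominate directly.
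\end{abstract}

{\em Keywords:} Spatial Voting Situations; Core; Accessibility; Osgood Condition.

\newpage

\section{Introduction}

Under majority rule with an even number of voters, a policy that never loses a vote need not win every vote, because votes can be tied. A committee may therefore have exactly one stable policy and still be unable to adopt it in a single vote against the status quo.

In spatial voting this is the normal state of affairs. With strictly concave pay-offs and an odd number of voters, a core point beats every other policy (Cox, 1987). With an even number, and under mild regularity conditions, a singleton interior core never does (Bhattacharya and Ciardiello, 2022). Repeated voting offers a remedy. Bhattacharya and Ciardiello (2026) show that if preferences are Euclidean then such a core is {\em accessible}: from any other policy, some finite sequence of sincere majority votes ends in it. They close by suggesting that similar results be sought under weaker assumptions.

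This raises the following question. Does accessibility come from the concavity and smoothness of the pay-offs, or does it need their Euclidean form? We show that the answer depends on the numbers of voters and of issues and, in the smallest case, on the precise degree of smoothness. Throughout, pay-offs have negative definite Hessians and the core is a single interior point, subject to the non-degeneracy conditions in Definition 2.3.

With four voters and two issues, the core is accessible if the second derivatives of the pay-offs are Lipschitz. This covers all weighted Euclidean preferences, with weights that may differ across voters. H\"older continuity of the second derivatives, with any exponent below one, is not enough. The dividing line is the integral condition of Osgood (1898), familiar from the uniqueness theory of differential equations. With six or more voters, or with three or more issues, even infinite differentiability is not enough, and it may be impossible to bring the policy close to the core.

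The failure in our examples is nearly total. Among the policies that the core does not beat in one vote, the share from which it can be reached by any number of votes is as small as we wish. The departure from Euclidean pay-offs is also as small as we wish, provided that the ideal points form two sufficiently tight blocs. With four voters, only one voter is not exactly Euclidean.

Related results might have suggested a different answer. The theorem of McKelvey (1976) on agenda control without a core was first proved for Euclidean preferences and then extended to very general ones (McKelvey, 1979). In transferable utility games a non-empty core is always accessible (Sengupta and Sengupta, 1996), in a number of steps bounded in terms of the number of players (K\'oczy, 2006; B\'eal et al., 2013). The nearest analogue of our threshold that we know of lies outside voting theory. Halpern (1977) constructed convex billiard tables on which a ball bounces infinitely often in finite time, and showed that a bounded third derivative and non-vanishing curvature rule this out.

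Section 2 sets up the model and explains the idea behind the examples. Section 3 states and proves the results, and Section 4 comments on their scope.

\section{Preliminary definitions, notation and the main idea}

The set of policies is a closed convex set $Z \seq \re^k$, where $k \geq 2$. The set $N$ of voters has $2n$ members, where $n \geq 2$. Voter $j$ has a pay-off function $u_j:\re^k \to \re$, and $G=\langle Z,N,(u_j)_{j \in N}\rangle$ is called a {\em voting situation}. A pay-off function is {\em Euclidean} if, up to an additive constant, it equals $-|z-\bar z|^2$ for some point $\bar z$. By ``smooth'' we mean $C^\infty$.

\begin{Def}[Domination and the core]
A point $z'$ dominates a point $z$, written $z' \succ z$, if $u_j(z')>u_j(z)$ for at least $n+1$ voters $j$. The core consists of the policies that no policy dominates.
\end{Def}

\begin{Def}[Accessibility and traps]
A policy $z'$ is accessible from a policy $z$ if there are policies $z'=z_m \succ \cdots \succ z_2 \succ z_1=z$ with $m \geq 2$. A set $T \seq Z$ is a trap if it contains every policy that dominates one of its members.
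\end{Def}

\begin{Def}[Admissible situations]
A voting situation is admissible if:\\
(A1) each $u_j$ is $C^2$, has a negative definite Hessian everywhere, and attains its maximum over $\re^k$ at an ideal point in $Z$;\\
(A2) the core is a single point $z_0$, which is interior to $Z$ and is not an ideal point;\\
(A3) no three of the gradients $\nabla u_j(z_0)$ lie on one line through the origin.
\end{Def}

Bhattacharya and Ciardiello (2026) also assume (A2). For Euclidean pay-offs, (A3) follows from their assumption that no three ideal points are collinear. We write $M(z_0)$ for the set of policies that $z_0$ does not dominate.

Under (A1) the upper contour sets of the pay-offs are compact and convex, and the relation $\succ$ is open. Moreover, if $z' \succ z$ then every point of the segment $(z,z']$ dominates $z$.

\begin{Def}[Osgood moduli]
A modulus is a continuous, concave, non-decreasing function $\omega:[0,\infty) \to [0,\infty)$ that vanishes exactly at $0$. It is Osgood if $\int_0^1 dr/\omega(r)=\infty$.
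\end{Def}

Moduli equal to $r$ or to $r\log(1/r)$ near $0$ are Osgood. Moduli equal near $0$ to $r^\alpha$ with $0<\alpha<1$, or to $r(\log(1/r))^{\beta}$ with $\beta>1$, are not. For every modulus, $\omega(r)/r$ is non-increasing. In particular $\omega(\lambda r) \leq \lambda\omega(r)$ for $\lambda \geq 1$, and $r=O(\omega(r))$ on bounded intervals.

A function is of class $C^{m,\omega}$ if it is $C^m$ and, locally, its $m$-th derivatives at $z$ and $z'$ differ by $O(\omega(|z-z'|))$. For $m \geq 1$, the usual formulae for derivatives show that this class is preserved under composition and by the inverse and implicit function theorems. We put
$$\|F\|_{2,\omega}=\|F\|_{C^2}+\sup_{z \neq z'}\frac{|D^2F(z)-D^2F(z')|}{\omega(|z-z'|)},$$
where $\|F\|_{C^m}$ is the supremum over $\re^k$ of the absolute values of the derivatives of order at most $m$.

The idea behind the examples is this. Divide the voters into $n$ pairs $(i,i')$, so that every majority contains both members of some pair. Suppose that, for a strictly increasing function $\Psi$, the sum $\Psi(u_i)+\Psi(u_{i'})$ is the same function $V$ for all pairs. Then every domination raises $V$, and $\{V>V(z_0)\}$ is a trap that excludes $z_0$. However, a maximizer of $V$ in this trap would be a second core point. The work lies in removing all such points without opening the trap. With four voters and two issues the alteration we use reaches all the way to $z_0$, and there it costs smoothness.

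\section{The results and their proofs}

The known result for Euclidean preferences is the following. We do not use it in our proofs.

{\bf Proposition $0$} (Bhattacharya and Ciardiello, 2026) {\em If $G$ is admissible, its pay-offs are Euclidean, and its ideal points are distinct with no three collinear, then $z_0$ is accessible from every other policy.}

We prove two results.

{\bf Proposition 1} {\em Let there be four voters and two issues, and let $\omega$ be a modulus.}

{\em (a) Suppose $\omega$ is not Osgood, and let $0<\varepsilon<1$. Then there is an admissible situation with $Z=\re^2$ that has the following properties. No three ideal points are collinear. Three pay-offs are Euclidean. The fourth is smooth except at $z_0$ and is within $\varepsilon$ of a Euclidean pay-off in $\|\cdot\|_{2,\omega}$. The policies from which $z_0$ is not accessible make up at least a share $1-\varepsilon$ of the area of $M(z_0)$.}

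{\em (b) Suppose $\omega$ is Osgood. Then in every admissible situation whose pay-offs are $C^{2,\omega}$ near $z_0$, the point $z_0$ is accessible from every other policy.}

{\bf Proposition 2} {\em Let $n,k \geq 2$ with $(n,k) \neq (2,2)$, let $m \geq 2$, and let $0<\varepsilon<1$. Then there is an admissible situation with $2n$ voters and $Z=\re^k$ that has the following properties. All pay-offs are smooth, $n+1$ of them are Euclidean, and each of the others is within $\varepsilon$ of a Euclidean pay-off in $\|\cdot\|_{C^m}$. There is a trap at positive distance from $z_0$ that makes up at least a share $1-\varepsilon$ of the volume of $M(z_0)$.}

The proof of Proposition 1(b) borrows several ideas. The splitting of $M(z_0)$ into pieces that meet only at $z_0$, and the use of alternating reflections, come from Bhattacharya and Ciardiello (2026). The counting argument in Lemma 4 is the one used for core existence by Greenberg (1979); see also Schofield (1984). The invariance argument in that lemma is Bony's (see Redheffer, 1972). The recursion in the last step is similar to that of Halpern (1977).

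We begin with two standard Facts and four Lemmata.

{\bf Fact 1} (Plott, 1967; Duggan, 2018) {\em Assume (A1), and let $z$ be an interior point of $Z$. Then $z$ is outside the core if and only if some vector has a positive inner product with $n+1$ of the gradients $\nabla u_j(z)$. If $z$ is not an ideal point, then it is in the core if and only if the voters can be divided into $n$ pairs whose gradients at $z$ point in opposite directions.}

{\bf Proof.} The first claim follows from concavity, and it shows that a pairing is sufficient. Conversely, let $z$ be in the core. A vector $v$ orthogonal to no gradient has a positive product with exactly $n$ gradients, since neither $v$ nor $-v$ has more. Now move $v$ across a generic point of the hyperplane orthogonal to a gradient. The count does not change, so equally many gradients point along that gradient and against it. \qed

{\bf Fact 2} (Poincar\'e--Bendixson; Hartman, 1964, Chapter VII) {\em Let $v$ be a smooth vector field without zeros on an open set $U \seq \re^2$. If a forward trajectory stays in a compact set $A \seq U$, then $A$ contains a closed orbit. The region enclosed by a closed orbit is not contained in $U$.}

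The first Lemma supplies the shape of the trap near the core.

{\bf Lemma 1} {\em Let $\omega$ be a modulus that is not Osgood. There are $\ell>0$ and a smooth function $h$ on $(-\infty,\ell)$ such that $h=0$ on $(-\infty,0]$ and, on $(0,\ell)$,}
\begin{equation}\label{h}
0<h<1, \qquad h'>0, \qquad h^{j-1}h^{(j)}=O(\omega(h)) \quad \mbox{\em for each } j \geq 1.
\end{equation}

{\bf Proof.} For $r \geq 0$ put $p(r)=e^{-r}/\omega(e^{-r})$. This function is non-increasing, and $\int_0^\infty p=\int_0^1 dr/\omega(r)<\infty$. For $r \geq 1$ put
$$q(r)=\int_0^\infty \frac{p(t)}{1+(r-t)^2}\,dt.$$
Then $q$ is smooth and integrable. Each derivative of $1/(1+t^2)$ is bounded in absolute value by a multiple of $1/(1+t^2)$, so $q^{(j)}=O(q)$ for each $j$. Restricting the integral to $[r-1,r]$ and to $[0,1]$ gives
$$q(r) \geq p(r)/2 \qquad \mbox{and} \qquad q(r) \geq p(1)/(1+r^2).$$
Let $\ell=\int_1^\infty q$, and define $h$ on $(0,\ell)$ by $h(x)=e^{-r}$, where $x=\int_r^\infty q$. Then $h'=h/q$. By induction, $h^{(j)}$ equals $hq^{-j}$ times a polynomial in the bounded ratios $q'/q, q''/q, \ldots$. Hence $h^{(j)}=O(e^{-r}r^{2j})$, which tends to $0$ as $x \downarrow 0$. So the extension of $h$ by zero is smooth. Finally, $h^{j-1}h^{(j)}=O((h/q)^j)$ and $h/q \leq 2h/p=2\omega(h) \leq 2\omega(1)$. \qed

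For the examples we write $z=(x,y,w) \in \re \times \re \times \re^{k-2}$, omitting $w$ when $k=2$. The {\em axis} is the line $y=0$, $w=0$. With $e_1=(1,0,0)$, put
$$a(z)=1-|z-e_1|^2, \qquad b(z)=1-|z+e_1|^2.$$
Given $\varepsilon$, fix $\gamma \in (0,1/4)$ such that $((1-\gamma)/(1+\gamma))^{k/2} \geq 1-\varepsilon$. Let
$$\Delta=\{z : \max(a(z),b(z)) \geq \gamma\},$$
a union of two disjoint closed balls of radius $\sqrt{1-\gamma}$.

{\bf Lemma 2} {\em Let $h$ be as in Lemma 1. There is a smooth $\Psi:\re \to \re$, with $\Psi'>0$ everywhere and $\Psi'=1$ outside $(-\gamma,\gamma)$, such that the functions
$$V=\Psi(a)+\Psi(b), \qquad H(x)=V(x,0,0)$$
satisfy the following:\\
(i) $V(0)=0$, $\nabla V(0)=0$, and $V>0$ on $\Delta$;\\
(ii) $H$ is even, $H(x)>0$ for $0<|x| \leq 1$, and $H(x)=h(|x|)^2$ near $0$;\\
(iii) $H'(x)=-4x$ for $\gamma \leq |x| \leq 1$.}

{\bf Proof.} Let $\sigma(s)=1-\sqrt{1-s}$. The function $\sigma+h(\sigma)^2$ is smooth near $0$, with value $0$ and derivative $1/2$ at $0$. Blend its derivative with the constant $1$ by means of a cut-off function. For some $\delta \in (0,\gamma/4)$ this gives a smooth $\Psi_0$ that equals $\sigma+h(\sigma)^2$ on $[-3\delta,3\delta]$, with $0<\Psi_0' \leq 1$ everywhere and $\Psi_0'=1$ outside $(-\gamma,\gamma)$. Let $J$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\delta/2]$ and to $8$ on $[\delta,\infty)$. Put $\Psi=\Psi_0+J$.

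At the origin $a=b=0$ and $\nabla a=-\nabla b$, so $V$ and $\nabla V$ vanish there. If $a(z) \geq \delta$ then $\Psi(a(z))>8$. Also $|z+e_1|<3$, so $\Psi(b(z))>\Psi(-8) \geq -8$. Hence $V(z)>0$. The same holds if $b(z) \geq \delta$, and (i) follows.

On the axis $a=2x-x^2$ and $b=-2x-x^2$, so $H$ is even. For $0<x \leq \delta$ both values lie in $[-3\delta,3\delta]$, with $\sigma(a)=x$ and $\sigma(b)=-x$. Thus $H(x)=h(x)^2+J(a)>0$, and $J(a)=0$ if $x \leq \delta/4$. For $\delta \leq x \leq 1$ we have $a \geq \delta$, so again $H(x)>0$. For $\gamma \leq x \leq 1$ we have $a \geq \gamma$ and $b \leq -\gamma$, which gives (iii). \qed

Call a $C^2$ function $B$ on $\re^k$ a {\em correction} if:\\
(B1) it has compact support in $\{|x|<1\}$, it vanishes on the axis, and $\nabla B(0)=0$;\\
(B2) $|B|$ is at most a constant multiple of $\max(V,0)$;\\
(B3) $\partial_yB<2\Psi'(a)$ wherever $y=0$.

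Given a correction $B$ and $\theta>0$, put $\theta_i=(i-1)\theta$ for $i=1,\ldots,n$. Put $B_i=0$ for $i<n$, and $B_n=B$. Let $G_\theta$ be the situation on $Z=\re^k$ whose voters $1,1',\ldots,n,n'$ have pay-offs defined by
\begin{equation}\label{pay}
u_i=a+2\theta_iy, \qquad \Psi(u_i)+\Psi(u_{i'})=V+\theta_iB_i.
\end{equation}
Since $\Psi$ is a diffeomorphism of $\re$, this determines $u_{i'}$. The $n+1$ pay-offs $u_1,\ldots,u_n$ and $u_{1'}=b$ are Euclidean. On the axis, $u_i=a$ and $u_{i'}=b$ for every $i$.

{\bf Lemma 3} {\em For every sufficiently small $\theta>0$ the following hold.\\
(i) The difference between $u_{i'}$ and the Euclidean pay-off $b-2\theta_iy$ is $O(\theta)$ in $\|\cdot\|_{C^2}$. The same is true in $\|\cdot\|_{C^m}$ if $B$ is $C^m$, and in $\|\cdot\|_{2,\omega}$ if $B$ is $C^{2,\omega}$.\\
(ii) $G_\theta$ satisfies (A1), with ideal points $\pm(1,\theta_i,0)$. The origin is in the core and satisfies (A3).\\
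(iii) Every core point lies on the axis and has $|x|<1$.\\
(iv) $\{V>0\}$ is a trap that contains $\Delta$ and not the origin. The set $\Delta$ makes up at least a share $1-\varepsilon$ of the volume of $M(0)$.}

{\bf Proof.} (i) We have $u_{i'}(z)=\Phi(\theta_i,z,B_i(z))$, where
$$\Phi(\vartheta,z,\beta)=\Psi^{-1}\big(V(z)+\vartheta\beta-\Psi(a(z)+2\vartheta y)\big).$$
The function $\Phi$ is smooth and $\Phi(0,z,\beta)=b(z)$. So $\Phi-b$ is $\vartheta$ times a smooth function, which gives the estimates on any fixed ball.

Consider a point where $B=0$ and where the interval from $a$ to $a+2\theta_iy$ and the interval from $b$ to $b-2\theta_iy$ both miss $(-\gamma,\gamma)$. There $u_{i'}=b-2\theta_iy$ exactly. For small $\theta$ this applies outside a fixed ball, which proves (i). It also applies on fixed neighbourhoods of $e_1$ and $-e_1$.

(ii) The Hessians are negative definite by (i). The ideal points are as stated because $u_{i'}=b-2\theta_iy$ near $-e_1$. Differentiating (\ref{pay}) at the origin gives $\nabla u_i=2(1,\theta_i,0)=-\nabla u_{i'}$. So the origin is in the core by Fact 1, and (A3) holds because the $\theta_i$ are distinct.

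(iii) Where $y=0$ we have $\partial_yV=0$, so (\ref{pay}) and (B3) give
\begin{equation}\label{dy}
\Psi'(u_{i'})\,\partial_yu_{i'}=\theta_i\big(\partial_yB_i-2\Psi'(a)\big) \leq 0.
\end{equation}
By strict concavity, at a point with $y>0$ the voters $1,1',2',\ldots,n'$ all gain from a small decrease in $y$. At a point with $y<0$ the voters $1',1,2,\ldots,n$ all gain from a small increase in $y$. The latter voters also gain from shrinking $w$ when $w \neq 0$. So core points lie on the axis.

On the axis, everyone gains from moving inwards when $|x|>1$. At $e_1$ the gradients are $\nabla u_i=(0,2\theta_i,0)$ and $\nabla u_{i'}=(-4,-2\theta_i,0)$, so all voters but $1$ gain in the direction $(-1,1,0)$. Likewise, at $-e_1$ all voters but $1'$ gain in the direction $(1,-1,0)$.

(iv) If $z' \succ z$ then both members of some pair $(i,i')$ gain, so $V+\theta_iB_i$ is larger at $z'$ than at $z$. By (B2), for small $\theta$ this function is positive exactly where $V$ is. Hence $\{V>0\}$ is a trap. By Lemma 2 it contains $\Delta$ and not the origin, and so $\Delta \seq M(0)$.

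All pay-offs vanish at the origin. For small $\theta$ they are negative outside a fixed ball, and inside it each is within $\gamma$ of $a$ or of $b$. Thus $M(0) \seq \{\max(a,b) \geq -\gamma\}$, a union of two balls of radius $\sqrt{1+\gamma}$. The choice of $\gamma$ completes the proof. \qed

The last Lemma is needed only for Proposition 1(b).

{\bf Lemma 4} {\em Let $G$ be admissible, with four voters and two issues. Let $P \seq Z$ be a convex set whose interior does not contain $z_0$, and let $A \seq P \setminus \{z_0\}$ be non-empty and compact. Then some $z \in A$ is a limit of policies that dominate $z$ and lie outside $A$.}

{\bf Proof.} Suppose not. Then for every $p \in A$ and every policy $p' \succ p$,
\begin{equation}\label{loc}
p+\lambda(p'-p) \in A \quad \mbox{for all small } \lambda>0.
\end{equation}
Let $U$ be the union of the open sets $\{z \in \re^2 : z' \succ z\}$ over $z' \in Z$. By (A2), $U$ contains $Z \setminus \{z_0\}$. A partition of unity subordinate to this cover gives a smooth vector field $v$ on $U$ such that $z+v(z)$ is always a convex combination of policies that dominate $z$.

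If $v(z)=0$ then, by Carath\'eodory's theorem, $z$ is a convex combination of at most three policies that dominate it. Each of these is preferred to $z$ by all voters but at most one. So one of the four voters prefers all of them to $z$, contrary to concavity. Thus $v$ has no zeros.

Let $z(t)$ be a trajectory starting in $A$, and let $\rho(t)$ be its squared distance from $A$. If $p$ is a point of $A$ nearest to $z(t)$, then (\ref{loc}) gives $\langle z(t)-p,p'-p\rangle \leq 0$ for every policy $p' \succ p$. Hence $\langle z(t)-p,v(p)\rangle \leq 0$. The upper right derivative of $\rho$ is therefore at most
$$2\langle z(t)-p,v(z(t))\rangle \leq 2\langle z(t)-p,v(z(t))-v(p)\rangle=O(\rho(t)),$$
as long as $z(t)$ is in a fixed compact neighbourhood of $A$ in $U$. By Gronwall's inequality $\rho$ stays zero, so the trajectory stays in $A$.

By Fact 2, $A$ contains a closed orbit. Since $P$ is convex, the region enclosed by the orbit lies in the interior of $P$, and hence in $Z \setminus \{z_0\} \seq U$. This contradicts Fact 2. \qed

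{\bf The remainder of the proof of Proposition 1(a)}

Here $n=k=2$, and $h$ comes from Lemma 1 for the given $\omega$. The four ideal points of $G_\theta$ are the vertices of a parallelogram. By Lemma 3 it suffices to find a correction of class $C^{2,\omega}$, smooth except at the origin, for which no point $(x,0)$ with $0<|x|<1$ is in the core.

{\em Step 1:} We choose the derivative of $B$ across the axis. We claim that there is a smooth function $\mu$ with compact support in $(-1,1)$, equal to $2H'$ near $0$, such that
\begin{equation}\label{mu}
\mu(x)<2\Psi'(2x-x^2) \quad \mbox{and} \quad x\big((1-x)\mu(x)-H'(x)\big)>0 \qquad (0<|x|<1).
\end{equation}
Near $0$ the function $2H'$ satisfies (\ref{mu}), since $H'(0)=0$ and $xH'(x)>0$ for small $x \neq 0$. For $\gamma<|x|<1$ the zero function does, by Lemma 2(iii). For all $|x|<1$,
$$\frac{H'(x)}{1-x}=2\Psi'(2x-x^2)-2\,\frac{1+x}{1-x}\,\Psi'(-2x-x^2)<2\Psi'(2x-x^2).$$
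So near any remaining $x$ a constant satisfies (\ref{mu}): take it slightly above $H'(x)/(1-x)$ if $x>0$, and slightly below if $x<0$. Convex combinations preserve (\ref{mu}), so a partition of unity yields $\mu$.

{\em Step 2:} We define the correction. With $c_0=2\sup\Psi'$, we have $V(x,y) \geq H(x)-c_0y^2$. Take a smooth function $\zeta$ with $\zeta(0)=1$ and $\zeta(t)=0$ for $t^2 \geq 1/(2c_0)$. Put
$$B(x,y)=y\,\mu(x)\,\zeta\big(y/\sqrt{H(x)}\big) \quad \mbox{for } 0<|x|<1,$$
and $B=0$ elsewhere. This function has compact support in $\{|x|<1\}$. It vanishes near every point $(0,y)$ with $y \neq 0$, so it is smooth except at the origin. On the axis $B=0$ and $\partial_yB=\mu$, so (B3) holds.

Where $B \neq 0$ we have $c_0y^2 \leq H/2$, and hence $V \geq H/2$. Also $\mu=O(\sqrt H)$, because $|\mu(x)|=4h(|x|)h'(|x|)$ near $0$. So $B=O(H)$, and (B2) holds.

{\em Step 3:} We check the regularity at the origin. Near the line $x=0$ the function $B$ is odd in $x$. For small $x>0$,
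$$B=4h^2h'\,\eta(y/h), \qquad \mbox{where } h=h(x) \mbox{ and } \eta(t)=t\zeta(t).$$
By induction on $j$, each partial derivative of $B$ of order $j$ is a finite sum of terms $h^{2-j}\,\Pi\,\tilde\eta(y/h)$. Here $\tilde\eta$ is smooth with compact support, and $\Pi$ is a non-empty product of factors $h^{l-1}h^{(l)}$ with $l \geq 1$. By (\ref{h}),
\begin{equation}\label{DB}
D^jB=O\big(h^{2-j}\omega(h)\big), \qquad 0 \leq j \leq 3.
\end{equation}
Thus $B$, $DB$ and $D^2B$ tend to zero as $x \to 0$, uniformly in $y$. So $B$ is $C^2$ with $\nabla B(0)=0$, and (B1) holds.

Take points $(x,y)$ and $(x',y')$ at distance $d>0$, with $0 \leq x \leq x'$, in a strip so narrow that (\ref{DB}) holds and $h' \leq 1$. Consider two Cases.

Case 1: $h(x) \leq d$. Then $h(x') \leq 2d$, so by (\ref{DB}) the Hessians at both points are $O(\omega(d))$.

Case 2: $h(x)>d$. Then $h>d$ along the segment joining the points. On that segment $D^3B=O(\omega(h)/h)=O(\omega(d)/d)$.

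In both Cases the two Hessians differ by $O(\omega(d))$. The side $x \leq 0$ is symmetric. Points on opposite sides are compared through the point at which the segment joining them meets $x=0$. Hence $B$ is $C^{2,\omega}$.

{\em Step 4:} Suppose that $(x,0)$ is in the core, with $0<|x|<1$. The gradients of voters $1$ and $1'$ there are parallel to the axis, while $\nabla u_2=2(1-x,\theta)$ is not. By Fact 1, $\nabla u_{2'}$ is a multiple of $\nabla u_2$. By (\ref{pay}), so is $\nabla(V+\theta B)=(H'(x),\theta\mu(x))$. Hence $(1-x)\mu(x)=H'(x)$, contrary to (\ref{mu}). \qed

{\bf The remainder of the proof of Proposition 1(b)}

Normalize so that $z_0=0$ and all pay-offs vanish there. By Fact 1 we can name the voters $1,1',2,2'$ so that $\nabla u_{i'}(0)=-\lambda_i\nabla u_i(0)$ with $\lambda_i>0$. Let $T_0$ be the set of policies other than $0$ from which $0$ is not accessible. We suppose that $T_0$ is non-empty and deduce that $\omega$ is not Osgood.

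{\em Step 1:} We confine a trap to one piece of $M(0)$. The set $T_0$ is a trap, and $T_0 \cup \{0\}$ is closed because $\succ$ is open.

Let $z \in T_0$. Since $0$ does not dominate $z$, at least two voters have non-negative pay-offs at $z$. The strictly concave function $u_{i'}+\lambda_iu_i$ has a critical point at $0$, so it is negative at $z$. Hence exactly one voter from each pair has a non-negative pay-off at $z$. In other words, $z$ lies in exactly one of the four compact convex sets
$$C_{jl}=\{z' \in Z : u_j(z') \geq 0,\ u_l(z') \geq 0\}, \qquad j \in \{1,1'\},\ l \in \{2,2'\}.$$
Relabel within the pairs so that $T=T_0 \cap C_{12}$ is non-empty. If $z \in T$ and a policy $z'$ dominates $z$, then the segment $[z,z']$ lies in $T_0$. Being connected, it lies in $C_{12}$. So $T$ is a trap, and $T \cup \{0\}$ is compact.

Since $\nabla u_1(0) \neq 0$, the origin is not interior to $C_{12}$. Lemma 4, with $P=C_{12}$, shows that the trap $T$ cannot be compact. Therefore $T$ has points arbitrarily close to $0$.

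{\em Step 2:} We describe $T$ near $0$. By (A3), $(s,t)=(u_1,u_2)$ are $C^{2,\omega}$ coordinates near $0$. In these coordinates write $f=u_{1'}$ and $g=u_{2'}$, and denote partial derivatives by subscripts.

At the origin $f_s<0$, $g_t<0$ and $f_t=g_s=0$. Also $f_{tt}<0$ there, since $f+\lambda_1s=u_{1'}+\lambda_1u_1$ has a critical point with negative definite Hessian. Likewise $g_{ss}<0$. Fix $c>0$ and a small open coordinate square $Q \seq Z$, centred at $0$, on which the second derivatives are bounded and
$$f_s<0, \qquad g_t<0, \qquad f_{tt} \leq -c, \qquad g_{ss} \leq -c.$$
For points of $Q$,
\begin{equation}\label{move}
f(s,t')>f(s,t) \ \Longrightarrow\ (s+\eta,t') \succ (s,t) \mbox{ for all small } \eta>0.
\end{equation}
Indeed, voters $1$ and $1'$ gain. They are joined by $2$ if $t'>t$, and by $2'$ if $t'<t$.

Let $(s,t) \in T \cap Q$, so that $s,t \geq 0$. If $f(s,0)>f(s,t)$, then (\ref{move}) applies with some $t'<0$. That is impossible, as $T$ is a trap contained in $C_{12}$. Therefore
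$$0 \leq f(s,t)-f(s,0) \leq tf_t(s,0)-ct^2/2,$$
and symmetrically $0 \leq sg_s(0,t)-cs^2/2$. If one of $s,t$ were zero, these inequalities would force the other to be zero too. So both are positive, and
\begin{equation}\label{cone1}
ct/2 \leq f_t(s,0), \qquad cs/2 \leq g_s(0,t).
\end{equation}
The right-hand sides are $O(s)$ and $O(t)$. Hence, for some $\kappa \geq 1$,
\begin{equation}\label{cone2}
0<t \leq \kappa s \quad \mbox{and} \quad 0<s \leq \kappa t \qquad \mbox{on } T \cap Q.
\end{equation}
Next, for $(s,t) \in T \cap Q$ and points $(s,t')$, $(s',t)$ of $Q$,
\begin{equation}\label{weak}
\begin{aligned}
f(s,t') \geq f(s,t) &\ \Longrightarrow\ (s,t') \in T,\\
g(s',t) \geq g(s,t) &\ \Longrightarrow\ (s',t) \in T.
\end{aligned}
\end{equation}
For the first implication we may assume $t' \neq t$. By strict concavity, (\ref{move}) applies to every value strictly between $t$ and $t'$. So $(s,t')$ lies in the closed set $T \cup \{0\}$, and it is not $0$ because $s>0$. The second implication is symmetric.

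By the implicit function theorem there are $C^{1,\omega}$ functions $\phi$ and $\psi$ near $0$, vanishing at $0$, such that
$$f_t(s,\phi(s))=0, \qquad g_s(\psi(t),t)=0.$$
They describe the contract curves of the two pairs. By Step 1, (\ref{cone1}) and (\ref{cone2}), there are arbitrarily small $s>0$ with $f_t(s,0) \geq cs/(2\kappa)$. So $f_{st}(0,0)>0$, which gives $\phi'(0)>0$. Symmetrically, $\psi'(0)>0$.

{\em Step 3:} We show that
\begin{equation}\label{stable}
\psi(\phi(s))<s \quad \mbox{for all small } s>0.
\end{equation}
If equality held at a small $s>0$, then $f_t=g_s=0$ at $(s,\phi(s))$. The gradients within each pair would be opposite there, giving a second core point. So if (\ref{stable}) fails, then $\psi(\phi(s))>s$ for all small $s>0$.

In that event, fix $r>0$ such that $[0,r]^2 \seq Q$ and both $\phi$ and $\psi$ are increasing on $[0,r]$, with graphs in $Q$. Choose a small $s_0>0$, and then $t_0>0$ slightly below $\phi(s_0)$, so that
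$$t_0<\phi(s_0), \qquad s_0<\psi(t_0).$$
The set $E=\{(s,t) \in Q : s<s_0 \mbox{ or } t<t_0\}$ is open and contains $0$, so $A=T \setminus E$ is compact. By (\ref{cone2}), if $s_0$ is small enough then $T \cap E \seq [0,r]^2$ and $A$ is non-empty.

Lemma 4 gives $z \in A$ and policies $z_j \to z$, outside $A$, with $z_j \succ z$. They lie in $T \cap E$, so $z=(s,t) \in [s_0,r] \times [t_0,r]$. By symmetry, and after passing to a subsequence, assume that every $z_j$ has first coordinate below $s_0$. Then $s=s_0$, and voter $1$ opposes each move from $z$ to $z_j$. So voters $2$ and $2'$ both support it. In particular, the move lowers the first coordinate and raises the second.

But $s_0<\psi(t_0) \leq \psi(t)$, so $g_s>0$ near $z$, and also $g_t<0$. Hence $g(z_j)<g(z)$ for large $j$, and voter $2'$ opposes the move. This contradiction proves (\ref{stable}).

{\em Step 4:} We estimate how far a pair of voters will move beyond its contract curve. Near $0$ write $[s,\tau]$ for the point $(s,\psi^{-1}(\tau))$. For small $p>0$ put $p^*=\psi(\phi(p))$, so that $0<p^*<p$. The function $g[\,\cdot\,,p]$ is single-peaked with peak $p$, and $f[p,\,\cdot\,]$ is single-peaked with peak $p^*$.

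Uniformly for small $p$ and $\xi$, Taylor's formula gives
\begin{align*}
g[p+\xi,p]&=g[p,p]-\alpha(p)\,\xi^2\big(1+O(\omega(|\xi|))\big),\\
f[p,p^*+\xi]&=f[p,p^*]-\beta(p)\,\xi^2\big(1+O(\omega(|\xi|))\big),
\end{align*}
with $\alpha(p),\beta(p)>0$. Here we use that $g_{ss}$ and $f_{tt}$ are at most $-c$ and have modulus of continuity $O(\omega)$. For the second line we also use
$$\psi^{-1}(p^*+\xi)=\phi(p)+(\psi^{-1})'(p^*)\,\xi\,\big(1+O(\omega(|\xi|))\big).$$
Choose $L>0$ so that the $O$-terms in the expansions of $g$ and $f$ are at most $\frac L2\omega(|\xi|)$ in absolute value. For small $d>0$, with $L\omega(d) \leq 1/2$, put $\hat d=d(1-L\omega(d))$. Then
$${\hat d}^{\,2}\big(1+\tfrac L2\omega(d)\big) \leq d^2\big(1-\tfrac L2\omega(d)\big).$$
It follows that
$$g[p-\hat d,p] \geq g[p+d,p], \qquad f[p,p^*-\hat d] \geq f[p,p^*+d] \geq f[p,p+d].$$
Since $p-\hat d$ lies between $p^*-\hat d$ and $p+d$, single-peakedness gives $f[p,p-\hat d] \geq f[p,p+d]$. By (\ref{weak}), there is $r_1>0$ such that, for $0<p,d<r_1$,
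\begin{equation}\label{bounce}
\begin{aligned}
{[p+d,p]} \in T &\ \Longrightarrow\ [p-\hat d,p] \in T,\\
{[p,p+d]} \in T &\ \Longrightarrow\ [p,p-\hat d] \in T.
\end{aligned}
\end{equation}

{\em Step 5:} Take $(s,t) \in T \cap Q$ with $s<r_1$. By (\ref{weak}), the point $(s,\phi(s))=[s,s^*]$ is in $T$. Define
$$p_0=s^*, \qquad d_0=s-s^*>0, \qquad d_{j+1}=d_j(1-L\omega(d_j)), \qquad p_{j+1}=p_j-d_{j+1}.$$
Apply the two implications in (\ref{bounce}) alternately. They show that the points
$$[p_0+d_0,p_0], \quad [p_1,p_1+d_1], \quad [p_2+d_2,p_2], \quad \ldots$$
all belong to $T$. At each stage (\ref{cone2}) gives $p_j>0$, so the next implication applies. Consequently $\sum_j d_j \leq s$, and $d_j$ decreases to $0$. Since $d_{j+1} \geq d_j/2$, we have $\omega(d_{j+1}) \geq \omega(d_j)/2$. Therefore
$$\int_0^{d_0}\frac{dr}{\omega(r)} \leq \sum_{j \geq 0}\frac{d_j-d_{j+1}}{\omega(d_{j+1})}=\sum_{j \geq 0}\frac{Ld_j\,\omega(d_j)}{\omega(d_{j+1})} \leq 2Ls<\infty.$$
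So $\omega$ is not Osgood. \qed

{\bf The remainder of the proof of Proposition 2}

Take $h$ from Lemma 1 for $\omega(r)=\sqrt r$.

{\em Step 1:} We choose the correction. By Lemma 2, the set
$$I=\{(x,0,0) : 0<|x|<1,\ H'(x)=0\}$$
is compact, and $V>0$ on it. Take a smooth function $\chi \geq 0$, even in $y$ and equal to $1$ on $I$, with compact support in $\{V>0,\ |x|<1\}$. If $n \geq 3$, put $B=-y\chi$. If $n=2$ then $k \geq 3$, and we put $B=w_1\chi$, where $w_1$ is the first coordinate of $w$.

In both cases $B$ is a smooth correction. Where $y=0$ we have $\partial_yB \leq 0$ and $\partial_yB_2=0$. On $I$, the vector $\nabla B$ is non-zero and its first coordinate is zero.

{\em Step 2:} We show that the origin is the only core point of $G_\theta$ for small $\theta$. By Lemma 3, any other core point has the form $(x,0,0)$ with $0<|x|<1$. There $\partial_xu_i=2(1-x)>0$ and $\partial_xu_{i'}=-2(1+x)<0$. So each pair given by Fact 1 consists of an unprimed and a primed voter with the same ratio $\partial_yu/\partial_xu$. By (\ref{dy}), the ratios for $i$ and for $i'$ are
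$$\frac{\theta_i}{1-x} \qquad \mbox{and} \qquad \frac{\theta_i\,(2\Psi'(a)-\partial_yB_i)}{2(1+x)\Psi'(b)}.$$
Both increase strictly with $i$, so each $i$ is paired with $i'$. By (\ref{pay}), for every $i$ the vector
$$(H'(x),0,0)+\theta_i\nabla B_i$$
is then a multiple of $(1-x,\theta_i,0)$. For $i=2$ its second coordinate is zero, so its first coordinate $H'(x)$ is zero too. Thus the point is in $I$. For $i=n$ the vector is then non-zero with first coordinate zero, a contradiction. Hence $G_\theta$ is admissible.

{\em Step 3:} Choose $c>0$ such that $V>2c$ on $\Delta$ and on the support of $B$. For small $\theta$ we have $\theta_n|B|<c$, so each set $\{V+\theta_iB_i>c\}$ equals $\{V>c\}$. Every domination raises one of the functions $V+\theta_iB_i$, so $\{V>c\}$ is a trap. It contains $\Delta$ and misses the neighbourhood $\{V<c\}$ of the origin. Parts (i) and (iv) of Lemma 3 give the remaining claims. \qed

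\section{Two concluding remarks}

First, the failure in Proposition 2 is stronger than any that can occur in an admissible situation with four voters and two issues. In such a situation, suppose that $z_0$ is not accessible from a policy $z \neq z_0$. The closure of the set of policies accessible from $z$ is a non-empty trap. By Step 1 of the proof of Proposition 1(b), which does not use $\omega$, it lies in one of the sets $C_{jl}$. By Lemma 4 it contains $z_0$. So in the example of Proposition 1(a), a committee starting in the trap can come as close to the core as it likes but can never adopt it.

Second, the ideal points in our examples are special. For $n \geq 3$ they lie on two lines, but this is inessential if we give up having some pay-offs exactly Euclidean. Add to each pay-off a small linear function times a cut-off that is supported in $\Delta$ and equals $1$ near the ideal points. This can put the ideal points in general position. If the additions are small enough, the compact set $\Delta$ still contains no core point and the sets $\{\Psi(u_i)+\Psi(u_{i'})>c\}$ do not change. What the construction does need is that the two blocs be tight: $\theta$ shrinks with $\varepsilon$. We do not claim that accessibility can be destroyed by arbitrarily small perturbations of a {\em fixed} Euclidean situation.

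\section*{References}

\begin{description}

\item B\'eal, S., R\'emila, E., Solal, P. (2013). An optimal bound to access the core in TU-games. Games and Economic Behavior, 80: 1-9.

\item Bhattacharya, A., Ciardiello, F. (2022). On spatial majority voting with an even (vis-a-vis odd) number of voters: a note. arXiv:2208.06849.

\item Bhattacharya, A., Ciardiello, F. (2026). On accessibility of the core in mutidimensional spatial majority voting situations. arXiv:2609.10029.

\item Cox, G. W. (1987). The uncovered set and the core. American Journal of Political Science, 31: 408-422.

\item Duggan, J. (2018). Necessary gradient restrictions at the core of a voting rule. Journal of Mathematical Economics, 79: 1-9.

\item Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. Econometrica, 47: 627-636.

\item Halpern, B. (1977). Strange billiard tables. Transactions of the American Mathematical Society, 232: 297-305.

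\item Hartman, P. (1964). Ordinary Differential Equations. Wiley.

\item K\'oczy, L. \'A. (2006). The core can be accessed with a bounded number of blocks. Journal of Mathematical Economics, 43: 56-64.

\item McKelvey, R. D. (1976). Intransitivities in multidimensional voting models and some implications for agenda control. Journal of Economic Theory, 12: 472-482.

\item McKelvey, R. D. (1979). General conditions for global intransitivities in formal voting models. Econometrica, 47: 1085-1112.

\item Osgood, W. F. (1898). Beweis der Existenz einer L\"osung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. Monatshefte f\"ur Mathematik und Physik, 9: 331-345.

\item Plott, C. R. (1967). A notion of equilibrium and its possibility under majority rule. American Economic Review, 57: 787-806.

\item Redheffer, R. M. (1972). The theorems of Bony and Brezis on flow-invariant sets. American Mathematical Monthly, 79: 740-747.

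\item Schofield, N. (1984). Social equilibrium and cycles on compact sets. Journal of Economic Theory, 33: 59-71.

\item Sengupta, A., Sengupta, K. (1996). A property of the core. Games and Economic Behavior, 12: 266-273.

\end{description}

\end{document}
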